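\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\EEAG}{\mathrm{EEAG}}

\title{Resolving Envy by Adding Goods with Augmented Supply:\\
An Approximation Dichotomy for Every Fixed Finite Set of Value Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In envy elimination by adding goods (EEAG), a fixed allocation among $n$ agents must be made envy-free from a limited pool of indivisible goods. We ask by what factor a polynomial-time algorithm must exceed the supplies. We give a dichotomy covering every fixed finite set $V$ of nonnegative integer vectors from which the agents' additive per-copy values are drawn. The number of agents and the initial allocation are arbitrary. Say that $V$ has \emph{least compensations} if, whenever an agent can be given at least a prescribed value from a prescribed set of types, one such bundle is worth least to all vectors of $V$ simultaneously. If so, a constant factor depending only on $V$ is achievable, by a minimum-cut algorithm. If not, factor $n^{1/2-\varepsilon}$ is \textsf{NP}-hard for every $\varepsilon>0$. For binary values, the criterion says that the approver sets are laminar. In every non-laminar binary case the hardness rises to $n^{1-\varepsilon}$, even with two item types and one envious pair. For two item types, the criterion says that $V$ has at most two directions and, if it has two, that their primitive vectors have determinant $\pm1$. Separately, for every fixed $V$, a polynomial-time algorithm needs only $O(n)$ extra copies of each available type.
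\end{abstract}

\section{Introduction}
\label{sec:intro}

An allocation of indivisible goods is envy-free if every agent likes her own bundle at least as much as anybody else's. An allocation that is already in place often fails this test, and taking goods back may not be an option. When money is available, the repair is well understood: the cheapest envy-eliminating payments, if any exist, are longest-path lengths in the envy graph~\cite{HS19}. Compensation in kind is harder. The added goods are indivisible, their stock is limited, and the agents disagree about what they are worth.

Bentert et al.~\cite{BBDJK25} formalized this task as \emph{Envy Elimination by Adding Goods} (EEAG). They solved it in polynomial time for unlimited supply, proved it \textsf{NP}-hard for bounded supply, and pointed to minimizing the number of added goods as a research direction. Lin et al.~\cite{Lin26} then located the first hard case. One item type is handled by difference constraints. Two types are \textsf{NP}-complete, even for binary values with nested approver sets. They close by asking which richer valuation structures keep a tractable formulation.

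These results concern fitting the stock exactly. They do not say whether a planner with limited computing power must buy a few more goods or vastly more. We therefore allow the algorithm $\alpha$ times the supply of each type, and require it to succeed whenever the original supply would have sufficed.

Under this measure, two-type instances differ sharply from one another. The hard instances of Lin et al.\ admit $\alpha=2$, while allowing one more approval pattern rules out $\alpha=n^{1-\varepsilon}$ unless $\mathsf P=\mathsf{NP}$. Arithmetic matters too. If every agent values the two types at $(1,1)$ or $(1,2)$, a constant factor is achievable. With $(1,1)$ and $(1,3)$, the loss is polynomial in $n$. One property explains all these cases: whether an agent can always be compensated in a way that every observer agrees is the most modest.

\paragraph{Our contributions.}
Fix a finite set $V$ of nonnegative integer per-copy value vectors. Constants and running-time exponents may depend on $V$.
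\begin{itemize}
\item If $V$ has least compensations (Definition~\ref{def:least}), we achieve a constant factor in polynomial time, with supplies and initial values encoded in binary. Otherwise, factor $n^{1/2-\varepsilon}$ is \textsf{NP}-hard. Thus, unless $\mathsf P=\mathsf{NP}$, no set $V$ has an intermediate optimal factor such as $\log n$.

\item We make the criterion explicit for binary values and for two item types. Binary values with laminar approver sets have a difference-constraint formulation for any number $d$ of types, which gives factor $d$. For every other binary $V$, factor $n^{1-\varepsilon}$ is \textsf{NP}-hard.

\item For every $V$, we give a polynomial-time algorithm that exceeds each positive supply by $O(n)$ copies. Hence the exponent in $n^{1-\varepsilon}$ is optimal. If $V$ lacks least compensations, an excess of order $n$ is necessary unless $\mathsf P=\mathsf{NP}$.
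\end{itemize}

\subsection{Related Work}

\paragraph{Subsidies and repairs.}
Halpern and Shah~\cite{HS19} and Brustle et al.~\cite{BDNSV20} bound the money needed for envy-freeness. Caragiannis and Ioannidis~\cite{CI21} study its approximability when the allocation may be chosen as well. Other work repairs a given allocation by donating goods~\cite{BBHKL22}, or completes a partial allocation with goods that must all be handed out~\cite{PIV25,DEGGI25}. The closest works are~\cite{BBDJK25,Lin26}, which treat the exact and parameterized complexity of EEAG.

\paragraph{Few item types.}
Gorantla et al.~\cite{GMV23} and Gagushin et al.~\cite{GMP25} show that many copies of each type guarantee envy-freeness under dissimilarity and divisibility conditions. Our rounding step in Sect.~\ref{sec:additive} borrows two ideas. The separate treatment of proportional and non-proportional agents comes from~\cite{BBDJK25}. The use of Euclidean-normalized value vectors to create strict preferences appears in~\cite{GMP25}.

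\paragraph{Cuts and integer programs.}
Classifying approximability for each fixed family of constraints follows Khanna et al.~\cite{KSTW01}. We represent integer variables by chains in a cut network, as Hochbaum and Naor~\cite{HN94} do. Our interpolation lemma is an instance of the sign-compatible decompositions of Graver~\cite{Graver75} and Cook et al.~\cite{CGST86}. The new step is a cut function of the agents' utilities that measures the demand for every type up to a constant.

\paragraph{Monotone circuits.}
We reduce from finding a smallest satisfying assignment of a monotone circuit~\cite{ABMP01}. Dinur and Safra~\cite{DS04} prove this \textsf{NP}-hard to approximate within $2^{\log^{1-\varepsilon}N}$ for circuits of size $N$. Charikar et al.~\cite{CNW16} obtain polynomial factors under an average-case conjecture. The theorem of Dinur and Safra already suffices to locate the boundary of our dichotomy. For the stated exponents we prove a stronger gap, Lemma~\ref{lem:circuits}, as a tool for which we claim no priority. It combines a disperser encoding in the spirit of Umans~\cite{Umans99}, Marx's conjunction over hash functions~\cite{Marx13}, and self-composition as in~\cite{ABMP01}.

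\paragraph{Organization.}
Sect.~\ref{sec:prelim} defines the problem and the criterion. Sect.~\ref{sec:additive} proves the additive guarantee, and Sect.~\ref{sec:constant} the constant-factor guarantee. Sect.~\ref{sec:hardness} contains the lower bounds and the dichotomy. Sect.~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}
\label{sec:prelim}

\subsection{EEAG, Supply, and Augmentation}

Write $\N=\Z_{\ge0}$. There are $n$ agents and a set $R=[d]$ of additional item types, with supplies $s(r)\in\N\cup\{\infty\}$. A \emph{bundle} is a vector $x\in\N^d$, and $|x|$ denotes the $\ell_1$-norm. For $T\subseteq R$, let $\N^T$ be the set of bundles supported on $T$. Agent $i$ has a per-copy value vector $v_i\in\N^d$ and values $x$ at $v_i\cdot x$.

The initial allocation matters only through the integers $\Delta_{ij}$, defined as agent $i$'s value for the initial bundle of $j$ minus her value for her own. Every integer matrix $\Delta$ with zero diagonal arises from additive valuations: give each agent $j$ one good that agent $i$ values at $\Lambda+\Delta_{ij}$, for a large enough $\Lambda$.

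An \emph{extension} gives each agent $j$ a bundle $x_j$, and \emph{uses} $\sum_jx_j(r)$ copies of type $r$. A \emph{fractional} extension allows nonnegative real entries. The \emph{envy} of $i$ toward $j$ is
\[
\Delta_{ij}+v_i\cdot x_j-v_i\cdot x_i .
\]
An extension is \emph{envy-resolving} if no envy is positive. An instance is \emph{feasible} if some envy-resolving extension uses at most $s(r)$ copies of every type $r$.

For a finite set $V\subseteq\N^d$, let $\EEAG(V)$ consist of the instances with $v_i\in V$ for all $i$. Numbers are encoded in binary. Let $U\ge1$ be an integer bounding the entries of $V$. Constants hidden in $O(\cdot)$ may depend on $V$.

\begin{definition}[Approximation]
An \emph{$\alpha$-approximation} is a polynomial-time algorithm that either returns an envy-resolving extension using at most $\alpha\,s(r)$ copies of every type $r$, or correctly reports that the instance is infeasible.
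\end{definition}

Envy-freeness itself is never relaxed, and a type of supply zero stays unavailable.

\subsection{Least Compensations}

Write $x\preceq y$ if $w\cdot x\le w\cdot y$ for every $w\in V$. For $v\in V$, $T\subseteq R$ and $\theta\in\N$, put
\[
X(v,T,\theta):=\{x\in\N^T: v\cdot x\ge\theta\}.
\]

\begin{definition}[Least compensations]
\label{def:least}
The set $V$ \emph{has least compensations} if every nonempty set $X(v,T,\theta)$ contains a bundle $x$ with $x\preceq y$ for all $y\in X(v,T,\theta)$.
\end{definition}

For each $V$ this is a sentence of Presburger arithmetic, so the property is decidable.

The simplest obstruction is a \emph{crossing pair}. It consists of two types $r,q$ such that some $v\in V$ values both positively, some $w\in V$ has $w(r)>w(q)$, and some $w'\in V$ has $w'(r)<w'(q)$. Then $X(v,\{r,q\},1)$ has no least element. Indeed, $w$ values any bundle containing $r$ above a single $q$, and $w'$ values any bundle containing $q$ above a single $r$.

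An integer vector is \emph{primitive} if its entries have greatest common divisor one. A family of sets is \emph{laminar} if any two members are disjoint or nested.

\begin{proposition}
\label{prop:explicit}
\leavevmode
\begin{enumerate}
\item A set $V\subseteq\{0,1\}^d$ has least compensations if its approver sets $\{w\in V:w(r)=1\}$, $r\in R$, are laminar. Otherwise it has a crossing pair.
\item A finite set $V\subseteq\N^2$ has least compensations if and only if its nonzero vectors lie on at most one ray, or on two rays whose primitive vectors have determinant $\pm1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Two approver sets that intersect without being nested give a crossing pair. In the laminar case, the types of $T$ approved by $v$ have nested approver sets. Then $\theta$ copies of a type with the smallest of these sets form a least element.

(2) Deleting the zero vector and rescaling vectors do not affect the property, so assume that all vectors are primitive. If $|V|\le1$ or $|T|\le1$, any two bundles are comparable and least elements exist.

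Let $V=\{v,w\}$ have determinant $\pm1$, and let $T=R$. The map $x\mapsto(v\cdot x,w\cdot x)$ sends $\N^2$ onto the set of all integer points of a convex cone in the nonnegative quadrant. Such a cone is defined by inequalities that compare a nonnegative multiple of one coordinate with a nonnegative multiple of the other. It is therefore closed under coordinatewise minimum. So are the images of $X(v,R,\theta)$ and $X(w,R,\theta)$, which thus have least elements.

Conversely, let $V$ have least compensations. Suppose it has three rays, and let $v=(a,b)$ be the middle one, so $a,b>0$. A least element of $X(v,R,ab)$ has $v$-value exactly $ab$, so it is $(b,0)$ or $(0,a)$. The two outer vectors rank these bundles in strictly opposite orders, a contradiction.

It remains to exclude $V=\{v,w\}$ with $v=(a,b)$, $w=(a',b')$ and $ab'-a'b\ge2$. The primitive vectors $f=(b,-a)$ and $f'=(b',-a')$ generate a proper sublattice of $\Z^2$. Hence there is an integer point $(k,-l)=\xi f+\zeta f'$ with $0<\xi,\zeta<1$. Subtracting it from $f+f'$ if necessary, we may assume $\xi+\zeta\le1$. We have $v\cdot f=w\cdot f'=0$ and $w\cdot f<0<v\cdot f'$. So the bundles $x=(k,0)$ and $y=(0,l)$ satisfy $v\cdot x>v\cdot y$ and $w\cdot x<w\cdot y$.

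A least element $z$ of $X(v,R,v\cdot y)$ has $v\cdot z=v\cdot y$ and $w\cdot z\le w\cdot x<w\cdot y$. Thus $z=y+tf$ for an integer $t\ge1$, and nonnegativity gives $l\ge a$. Symmetrically, $k\ge b'$. Since $l=\xi a+\zeta a'$, $k=\xi b+\zeta b'$ and $\xi+\zeta\le1$, we get $a'\ge a$ and $b\ge b'$. This contradicts $ab'-a'b>0$.
\end{proof}

\paragraph{Remark.}
With more types, checking pairs of types is not enough. For $V=\{(6,10,15),(1,2,3)\}$, every pair passes the test in part~(2). However, the only bundle worth exactly $35$ to the first vector is worth $7$ to the second, while the bundle $(6,0,0)$ is worth $36$ and $6$.

\section{Additive Augmentation for Every Set of Value Vectors}
\label{sec:additive}

We begin with a rounding lemma that needs no assumption on $V$. Fix $T\subseteq R$. An agent is \emph{$T$-indifferent} if her vector vanishes on $T$. For any other agent $i$, write the restriction of $v_i$ to $T$ as $\gamma_i\bar v_i$, with $\gamma_i$ a positive integer and $\bar v_i$ primitive. Two such agents are \emph{$T$-similar} if $\bar v_i=\bar v_j$. For an extension supported on $T$, put $k_j=\bar v_j\cdot x_j$. Similar agents do not envy each other exactly when
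\begin{equation}
\label{eq:similar}
k_i-k_j\ge\lceil\Delta_{ij}/\gamma_i\rceil\qquad\text{for all $T$-similar }i,j.
\end{equation}

\begin{lemma}
\label{lem:round}
There is an integer $C=C(V)\ge1$ with the following property. Let $E\ge1$ be an integer, and let $y$ be a fractional extension supported on $T$ in which every envy is at most $E$ and $T$-indifferent agents envy nobody. Let integers $k_j$ satisfy~\eqref{eq:similar} and $|k_j-\bar v_j\cdot y_j|\le E$. Then there is an envy-resolving extension $x$ supported on $T$ with
\[
x_j\ge\lfloor y_j\rfloor\quad\text{and}\quad |x_j-\lfloor y_j\rfloor|\le CE\qquad\text{for all }j.
\]
For $E=1$ and rational $y$, it can be computed in polynomial time.
\end{lemma}

\begin{proof}
For each agent $j$ who is not indifferent, the integer
\[
m_j:=k_j+E+U^2-\bar v_j\cdot\lfloor y_j\rfloor
\]
lies between $U^2$ and $U^2+2E+dU$. The positive entries of $\bar v_j$ are at most $U$ and have greatest common divisor one. Hence every integer that is at least $U^2$ is a nonnegative integer combination of them~\cite{Brauer42}. Starting from $\lfloor y\rfloor$, give each such agent at most $m_j$ goods from $T$ of total $\bar v_j$-value $m_j$. Her bundle now has $\bar v_j$-value $k_j+E+U^2$, so by~\eqref{eq:similar} similar agents do not envy each other. Each bundle has moved by $O(E)$, so every envy is at most $C_1E$ for an integer constant $C_1$.

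For each possible primitive vector $\bar v$, put $z(\bar v):=\lfloor\lambda\bar v/\|\bar v\|_2\rfloor$. Distinct primitive vectors in $\N^T$ are not parallel. So by the Cauchy--Schwarz inequality, a large enough constant $\lambda$ ensures
\[
\bar v\cdot z(\bar v)\ge1\quad\text{and}\quad\bar v\cdot z(\bar v)\ge\bar v\cdot z(\bar w)+1\quad\text{for }\bar w\ne\bar v.
\]
Give each agent $j$ who is not indifferent $C_1E$ copies of the bundle $z(\bar v_j)$. This does not change the envy between similar agents or the envy of indifferent agents. Every other envy falls by at least $C_1E$. For $E=1$, each added bundle is found by a search of constant size.
\end{proof}

\begin{theorem}
\label{thm:additive}
For every finite $V\subseteq\N^d$, a polynomial-time algorithm for $\EEAG(V)$ either correctly reports infeasibility or returns an envy-resolving extension that uses no type of supply zero and at most $s(r)+Cn$ copies of every other type $r$. In particular, it is a $(Cn+1)$-approximation.
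\end{theorem}

\begin{proof}
Let $T$ be the set of types with positive supply. By linear programming, look for a fractional envy-resolving extension $y$ within the supplies such that the real numbers $\bar v_j\cdot y_j$ satisfy~\eqref{eq:similar}. If none exists, the instance is infeasible. Otherwise put $k_j:=\lceil\bar v_j\cdot y_j\rceil$. Rounding up preserves~\eqref{eq:similar}, since its right-hand sides are integers. Apply Lemma~\ref{lem:round} with $E=1$.
\end{proof}

\paragraph{Remark.}
If every positive supply is at least $Cn/\varepsilon$, this gives factor $1+\varepsilon$. Large factors can therefore be caused only by scarce types.

\section{Constant-Factor Augmentation with Least Compensations}
\label{sec:constant}

\paragraph{Why the linear relaxation is not enough.}
Let every agent have the vector $(2,1)$, so that least compensations exist. Form $n/2$ pairs $i,j$ with $\Delta_{ij}=1$ and $\Delta_{ji}=-1$, and set all other off-diagonal entries to $-2$. Half a copy of the first type per pair solves the linear program above, without using the second type. In an integral solution, the two added bundles of a pair must differ in value by exactly one. So each pair needs a copy of the second type. A useful relaxation must detect such demands for scarce types.

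\subsection{Warm-up: Binary Per-Copy Values}

For binary values, a change of variables extends the total-unimodularity argument of Lin et al.~\cite{Lin26}. Here the approver set of a type is the set of agents who value it at one.

\begin{theorem}
\label{thm:laminar}
Suppose that per-copy values are binary and the approver sets are laminar, where $d$ may be part of the input. Given nonnegative rational prices for the types and unlimited supply, a cheapest envy-resolving extension can be found in polynomial time if one exists. With bounded supply, there is a $d$-approximation.
\end{theorem}

\begin{proof}
Delete the types that nobody approves, and order the rest by nonincreasing number of approvers. Let the parent of $r$ be the last earlier type, if any, whose approver set contains that of $r$. By laminarity, the types approved by agent $i$ form the path from a root to some type $r_i$, unless she approves nothing. In the latter case we only check that $\Delta_{ij}\le0$ for all $j$.

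Let $z_{j,r}$ be the number of goods given to $j$ whose types lie on the path from a root to $r$. The constraints on an envy-resolving extension become
\[
z_{j,r}\ge0,\qquad z_{j,r}-z_{j,\mathrm{parent}(r)}\ge0,\qquad z_{i,r_i}-z_{j,r_i}\ge\Delta_{ij}.
\]
Difference and nonnegativity constraints have a totally unimodular matrix~\cite[Lemma~1]{Lin26}. The total price is linear in $z$, so linear programming finds an integral optimum.

For bounded supply, first delete the types of supply zero, and give type $r$ the price $1/s(r)$, with $1/\infty=0$. A feasible instance has an envy-resolving extension of price at most $d$. Any extension of price at most $d$ uses at most $d\,s(r)$ copies of each type $r$.
\end{proof}

In particular, the \textsf{NP}-complete two-type instances of~\cite{Lin26} admit factor two.

\subsection{General Values with Small Supplies}

For general values we first choose the agents' utilities and only then their bundles. The second step uses the following lemma, which holds for every $V$.

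\begin{lemma}
\label{lem:interpolate}
There is a constant $\kappa=\kappa(V)\ge1$ with the following property. Let $v\in V$, let $y,z$ be bundles, and let $\theta\le v\cdot z$ be an integer. Then there is a bundle $x$ such that
\begin{enumerate}
\item $v\cdot x\ge\theta$ and $|x-y|\le\kappa\max\{\theta-v\cdot y,0\}$;
\item every coordinate $x(r)$ and every value $w\cdot x$, $w\in V$, lies between the corresponding numbers for $y$ and $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $v\cdot y\ge\theta$, take $x=y$. Otherwise, let $F$ consist of the coordinate functions and the linear forms given by $V$. Consider the cone of vectors $g$ such that, for each $f\in F$, we have $f(g)\ge0$ if $f(z-y)\ge0$, and $f(g)\le0$ if $f(z-y)\le0$. Only finitely many cones arise in this way. By Gordan's lemma, the integer points of each form a finitely generated monoid. Let $\kappa$ bound the norms of all the generators.

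Write $z-y=g_1+\dots+g_m$ as a sum of generators. Each $v\cdot g_k$ is a nonnegative integer, and we list the terms with $v\cdot g_k\ge1$ first. Add them to $y$ one by one until the $v$-value reaches $\theta$, and call the result $x$. At most $\theta-v\cdot y$ terms are added. Every $f\in F$ is monotone along the partial sums from $y$ to $z$. This proves the second claim, which also shows that $x$ is nonnegative.
\end{proof}

\begin{theorem}
\label{thm:cut}
Suppose that $V$ has least compensations and all supplies are finite. Then factor $\kappa Ud^2$ can be achieved for $\EEAG(V)$ in time polynomial in the input length and the total supply.
\end{theorem}

\begin{proof}
Discard the types of supply zero, which only decreases $d$. If none remain, test the initial allocation. Otherwise number the types so that $s(1)\ge\dots\ge s(d)\ge1$, and put $H:=U\sum_rs(r)$.

Consider a vector $\theta\in\{0,\dots,H\}^n$ of target values. A bundle $x$ is \emph{harmless} for agent $j$ if
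\[
v_i\cdot x+\Delta_{ij}\le\theta_i\qquad\text{for all }i\ne j.
\]
Sub-bundles of harmless bundles are harmless. If every agent $j$ receives a harmless bundle worth at least $\theta_j$ to her, then the extension is envy-resolving.

For $0\le t\le d$, call $\tau\in\N$ \emph{$t$-affordable} for $j$ if $X(v_j,[t],\tau)$ contains a harmless bundle. Define the \emph{shortfall}
\[
D_{j,t}(\theta):=\bigl|\{\tau\in\{0,\dots,\theta_j\}:\tau\text{ is not $t$-affordable for }j\}\bigr|.
\]
It measures how much of the target cannot be met from the $t$ most plentiful types. Call $\theta$ \emph{admissible} if $D_{j,d}(\theta)=0$ for all $j$, and put
\[
\Phi(\theta):=\sum_{t=0}^{d-1}\frac{1}{s(t+1)}\sum_{j=1}^nD_{j,t}(\theta).
\]

\emph{Step 1: a feasible instance has an admissible $\theta$ with $\Phi(\theta)\le Ud^2$.}
Let $x^*$ be envy-resolving within the supplies, and put $\theta_j:=v_j\cdot x_j^*$. Then $x_j^*$ is harmless for $j$, and so is its restriction to $[t]$. Hence $D_{j,t}(\theta)\le U\sum_{r>t}x_j^*(r)$. So $\theta$ is admissible, and $\sum_jD_{j,t}(\theta)\le Ud\,s(t+1)$ for each $t<d$.

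\emph{Step 2: minimizing $\Phi$ over admissible vectors is a minimum cut problem.}
Let $\lambda_{j,t,\tau}$ be a least element of $X(v_j,[t],\tau)$ whenever that set is nonempty. An inclusion-minimal one has at most $\tau$ goods, so it can be found by enumeration. If any member of the set is harmless, then so is the least one. Therefore $\tau$ is $t$-affordable for $j$ if and only if the set is nonempty and
\begin{equation}
\label{eq:afford}
\theta_i\ge v_i\cdot\lambda_{j,t,\tau}+\Delta_{ij}\qquad\text{for all }i\ne j.
\end{equation}

Build a network with a source, a sink, and a node $(j,\tau)$ for every agent $j$ and $1\le\tau\le H$. Read $(j,\tau)$ as the source if $\tau\le0$ and as the sink if $\tau>H$. For $1\le\tau\le H$, add an arc of infinite capacity from $(j,\tau)$ to $(j,\tau-1)$. For every $j$, $0\le t\le d$ and $0\le\tau\le H$, add a node $q_{j,t,\tau}$ with the following arcs:
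\begin{itemize}
\item an arc from $(j,\tau)$ to $q_{j,t,\tau}$, of capacity $1/s(t+1)$ if $t<d$ and of infinite capacity if $t=d$;
\item infinite arcs from $q_{j,t,\tau}$ to $(i,\,v_i\cdot\lambda_{j,t,\tau}+\Delta_{ij})$ for all $i\ne j$, or one infinite arc to the sink if $X(v_j,[t],\tau)$ is empty.
\end{itemize}
A finite cut determines a vector $\theta$ such that $(j,\tau)$ is on the source side exactly when $\tau\le\theta_j$. By~\eqref{eq:afford}, the node $q_{j,t,\tau}$ can be on the source side exactly when $\tau$ is $t$-affordable for $j$, and then it costs nothing. Otherwise its incoming arc is cut exactly when $\tau\le\theta_j$. So the cheapest cut for a given $\theta$ has capacity $\Phi(\theta)$ if $\theta$ is admissible, and infinite capacity if not.

If the minimum cut exceeds $Ud^2$, we report infeasibility, which is correct by Step~1. Otherwise we have an admissible $\theta$ with
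\begin{equation}
\label{eq:shortfall}
\sum_jD_{j,r-1}(\theta)\le Ud^2\,s(r)\qquad\text{for every type }r.
\end{equation}

\emph{Step 3: choosing the bundles.}
Fix $j$ and write $D_t:=D_{j,t}(\theta)$. By admissibility, the empty bundle is harmless for $j$. So the $t$-affordable values form a nonempty initial segment of $\N$, and there is a harmless $y_t\in\N^{[t]}$ with $v_j\cdot y_t\ge\theta_j-D_t$.

Put $z_d:=y_d$. For $t=d-1,\dots,0$, let $z_t$ be the bundle given by Lemma~\ref{lem:interpolate} for $v_j$, $y_t$, $z_{t+1}$ and $\theta_j$. By induction, $z_t$ is harmless and worth at least $\theta_j$ to $j$. Since $y_t(r)=0$ for $r>t$, the lemma also gives
\[
z_t(r)\le\min\{z_{t+1}(r),\ \kappa D_t\}\qquad\text{for }r>t.
\]
Hence $z_0(r)\le z_{r-1}(r)\le\kappa D_{r-1}$ for every $r$.

Thus there is a harmless bundle $x_j$ with $v_j\cdot x_j\ge\theta_j$ and $x_j(r)\le\kappa D_{j,r-1}(\theta)$ for all $r$. Its entries are at most $\kappa H$, so enumeration finds one. These bundles form an envy-resolving extension. By~\eqref{eq:shortfall}, it uses at most $\kappa Ud^2s(r)$ copies of each type $r$.
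\end{proof}

\paragraph{Scope of the argument.}
Least compensations are needed only for~\eqref{eq:afford}. They turn the existence of a harmless bundle into a conjunction of lower bounds on the other agents' targets. Without them the condition contains a disjunction, which Sect.~\ref{sec:hardness} exploits.

\subsection{Arbitrary Supplies}

\begin{theorem}
\label{thm:constant}
If the finite set $V\subseteq\N^d$ has least compensations, then $\EEAG(V)$ has a $(\kappa Ud^2+1)$-approximation. Supplies may be infinite or encoded in binary.
\end{theorem}

\begin{proof}
We declare some types \emph{scarce}, starting with none. Let $S$ be the total supply of the scarce types, and put $B:=Cn^2(2US+2)$. While some other type has supply below $B$, declare it scarce and update $S$ and $B$. There are at most $d$ rounds, so $S$ and $B$ remain polynomial in $n$. Let $T$ be the set of remaining types. Each has supply at least $B$.

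Compute a fractional envy-resolving extension within the supplies, and report infeasibility if none exists. Let $y$ be its restriction to $T$. Form the \emph{residual instance} by adding $\lfloor y_j\rfloor$ to the initial bundle of each agent $j$ and setting the supply of each type in $T$ to $B$. We claim that it is feasible if the original instance is.

Let $x^*$ be envy-resolving within the original supplies. Consider the auxiliary instance in which the scarce goods of $x^*$ have been added to the original initial bundles. There, every envy under $y$ is at most $2US$, because we have replaced one allocation of at most $S$ scarce goods by another. Moreover, the restriction of $x^*$ to $T$ resolves the auxiliary instance. So its $T$-indifferent agents envy nobody, and its system~\eqref{eq:similar} is solvable.

The integers $k_j^0:=\lfloor\bar v_j\cdot y_j\rfloor$ violate each inequality of that system by at most $2US+2$. Hence the difference system for $k-k^0$ is solvable and has right-hand sides at most $2US+2$. Its least nonnegative solution consists of lengths of simple paths, so its entries are at most $(n-1)(2US+2)$. We may therefore apply Lemma~\ref{lem:round} to the auxiliary instance with $E=n(2US+2)$. It resolves all envy by adding at most $nCE=B$ goods from $T$ to $\lfloor y\rfloor$. Together with the scarce goods of $x^*$, these solve the residual instance. This proves the claim.

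The residual instance has polynomial total supply, so the algorithm of Theorem~\ref{thm:cut} runs on it in polynomial time. If it reports infeasibility, so do we. Otherwise we return its extension plus $\lfloor y\rfloor$. This uses at most $\kappa Ud^2s(r)$ copies of a scarce type $r$, and at most $s(r)+\kappa Ud^2B\le(\kappa Ud^2+1)s(r)$ copies of a type $r\in T$.
\end{proof}

\section{Hardness and the Approximation Dichotomy}
\label{sec:hardness}

We now show that a single set $X(v,T,\theta)$ without a least element is enough to simulate every monotone circuit.

A \emph{circuit} consists of inputs and of AND and OR gates with two children each. It has one output node and no constants. A \emph{certificate} is a set of nodes that contains the output, both children of each of its AND gates, and at least one child of each of its OR gates. The circuit accepts a set of inputs exactly when that set includes all inputs of some certificate.

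\subsection{From a Missing Least Element to a Circuit}

\begin{lemma}
\label{lem:gadget}
Suppose that $V$ lacks least compensations. Then there are $v\in V$, a set $T$ of types that $v$ values positively, an integer $\theta\ge1$, a set $W\subseteq V$ with $|W|\ge2$, caps $c_w\in\N$, and bundles $y_0,y_w\in\N^T$ for $w\in W$, such that:
\begin{enumerate}
\item[(G1)] every $x\in X(v,T,\theta)$ has $w\cdot x>c_w$ for some $w\in W$;
\item[(G2)] $v\cdot y_w\ge\theta$, $w\cdot y_w=c_w+1$, and $w'\cdot y_w\le c_{w'}$ for all $w'\in W\setminus\{w\}$;
\item[(G3)] $v\cdot y_0=\theta-1$, and $w\cdot y_0\le c_w$ for all $w\in W$.
\end{enumerate}
If $V$ has a crossing pair, we can take $y_0=0$.
\end{lemma}

\begin{proof}
Take a nonempty $X=X(v,T,\theta)$ without a least element. Then $\theta\ge1$. Dropping goods that are worthless to $v$ keeps a bundle in $X$ and raises none of its values. So we may assume that $v$ is positive on $T$.

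Start with $W=V$ and $c_w=\min_{x\in X}w\cdot x$. Then (G1) holds, because $X$ has no least element. Delete vectors from $W$ as long as (G1) remains true. Each single cap is obeyed by some member of $X$, so at least two vectors remain. By minimality, for each $w\in W$ some $x_w\in X$ obeys all the other caps.

Next, raise caps one unit at a time as long as (G1) remains true. This stops, since $c_w$ must stay below $w\cdot x_w$. At the end, raising any one cap $c_w$ would admit a bundle $y_w\in X$, and this bundle satisfies (G2).

Finally, let $y_0$ maximize $v\cdot x$ among the bundles of $\N^T$ that obey all caps. These bundles include $0$ and have $v$-value below $\theta$. Lower $\theta$ to $v\cdot y_0+1$. This preserves (G1) and (G2), and gives (G3). For a crossing pair we start with $\theta=1$, which forces $y_0=0$.
\end{proof}

Fix these data and one vector $w_1\in W$. By (G2), each $w\in W$ values some type of $T$ positively. Among those types, let $r_w$ be one of smallest $v$-value.

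\begin{lemma}
\label{lem:embed}
Given a circuit with $N$ nodes and an integer $\mu\ge1$, we can construct, in time polynomial in $\mu N$, an initial allocation for $n=O(\mu N)$ agents with vectors in $V$ such that:
\begin{enumerate}
\item a certificate with $\ell$ nodes, of which $k$ are inputs, yields an envy-resolving extension supported on $T$ that consists of $\mu k$ copies of $r_{w_1}$ and at most $N|y_0|+O(\ell)$ further goods;
\item an envy-resolving extension supported on $T$ with $G$ goods yields a certificate with at most $G/\mu$ inputs.
\end{enumerate}
All initial values are bounded by a constant depending only on $V$.
\end{lemma}

\begin{proof}
Create an agent $o$ and, for every node $g$, a \emph{node agent} $a_g$. All of them have vector $v$. For every node $g$ and every $w\in W$, create a \emph{watcher} $b_{g,w}$ with vector $w$. If $g$ is an input, create $\mu$ copies of each of its watchers.

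For an AND gate $g$, both children are \emph{linked} to $(g,w)$ for every $w\in W$. For an OR gate $g$, the first child is linked to $(g,w_1)$, and the second to $(g,w)$ for every $w\ne w_1$. Let $\Lambda$ be the largest value that a vector of $V$ assigns to a single good, to $y_0$, or to some $y_w$. The off-diagonal entries of $\Delta$ are as follows.
\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
Agent $i$ & Agent $j$ & $\Delta_{ij}$\\
\midrule
node agent of the output & $o$ & $\theta$\\
watcher $b_{g,w}$ & $a_g$ & $-c_w$\\
$a_h$, with $h$ linked to $(g,w)$ & $b_{g,w}$ & $\theta-v(r_w)$\\
\multicolumn{2}{@{}l}{any other pair} & $-\Lambda$\\
\bottomrule
\end{tabular}
\end{center}

Suppose first that $Q$ is a certificate. For each $g\notin Q$, give $y_0$ to $a_g$. For each $g\in Q$, choose $w\in W$ such that all children linked to $(g,w)$ lie in $Q$, taking $w=w_1$ if $g$ is an input. Give $y_w$ to $a_g$, and one good of type $r_w$ to each copy of $b_{g,w}$. Everybody else gets nothing. The number of goods is as claimed.

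We check the four rows of the table. The output lies in $Q$, so its agent gains at least $\theta$, while $o$ gets nothing. By (G2) and (G3), a watcher sees her cap exceeded only if she was chosen. It is then exceeded by exactly one, and she gains at least one. In the third row, if $b_{g,w}$ was chosen, then $h\in Q$ and $a_h$ gains the required $\theta$. If not, $a_h$ needs only $\theta-v(r_w)\le\theta-1$, which every node agent gains. The last row holds by the choice of $\Lambda$.

Conversely, take an envy-resolving extension supported on $T$. Let $Q$ be the set of nodes whose agents gain at least $\theta$. The first row puts the output in $Q$. Let $g\in Q$. By (G1), the added bundle of $a_g$ exceeds some cap $c_w$. By the second row, each copy of $b_{g,w}$ then receives a good that $w$ values positively. Her added bundle thus has $v$-value at least $v(r_w)$. By the third row, every child linked to $(g,w)$ lies in $Q$. Hence $Q$ is a certificate, and the watchers of each input in $Q$ hold at least $\mu$ added goods.
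\end{proof}

\subsection{A Gap for Monotone Circuits}

We use the expanders of Guruswami, Umans and Vadhan in the following weakened form.

\begin{theorem}[{\cite[Theorem~1.3]{GUV09}}]
\label{thm:guv}
Fix $\eta>0$. For all $m$ and $2\le K\le2^m$, there are $D=O\bigl((m\log K)^{1+1/\eta}\bigr)$, $M\le D^2K^{1+\eta}$, and a map $\Gamma$ computable in time polynomial in $m$, with the following properties. It assigns to every binary string $y$ of length at most $m$ a nonempty set $\Gamma(y)\subseteq[M]$ of size at most $D$. The sets of any $K$ distinct strings have a union of size at least $K/2$.
\end{theorem}

\begin{lemma}
\label{lem:circuits}
For every $\varepsilon>0$, a polynomial-time algorithm maps a Boolean formula $\varphi$ to a circuit with $N\ge|\varphi|$ nodes and positive integers $\ell,L$ with $L/\ell\ge N^{1-\varepsilon}$, such that the following holds. If $\varphi$ is satisfiable, some certificate has at most $\ell$ nodes. Otherwise every certificate has at least $L$ inputs.
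\end{lemma}

\begin{proof}
Fix a small $\eta\in(0,1)$. By adding unused variables, assume that $\varphi$ has $m\ge|\varphi|$ variables and that $m$ is large. Apply Theorem~\ref{thm:guv} with $K=m^{\lceil4/\eta^2\rceil}$. Then $m,D\le K^\eta$ and $K/2\le M\le K^{1+3\eta}$.

\emph{A base circuit.}
The inputs describe a set $S\subseteq[M]$. Call a string \emph{alive} if $\Gamma(y)\subseteq S$ for each of its nonempty prefixes $y$. The circuit will store the alive strings in hash tables. We allow constants for now.

A \emph{register} consists of a flag wire and wires $z_{i,\beta}$ for $i\in[m]$ and $\beta\in\{0,1\}$. The \emph{code} of a string $y$ sets the flag and the wires $z_{i,y_i}$ to one, and all other wires to zero. By pushing negations to the inputs, every polynomial-time predicate on strings of a given length is computed from their codes by a monotone circuit of polynomial size. So there is a monotone circuit $F$ that evaluates $\varphi$ on codes of length-$m$ strings. For each $t\in[m]$ there is also a monotone circuit $A_t(Z,S)$ that, when $Z$ is the code of a length-$t$ string $y$, computes
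\[
\bigwedge_{e\in[M]}\bigl([e\notin\Gamma(y)]\vee[e\in S]\bigr)=[\Gamma(y)\subseteq S].
\]

For each of the first $mK^2$ primes $p$, build registers $Z^p_{t,c}$ for $0\le t\le m$ and all residues $c$ modulo $p$. Let $Z^p_{0,0}$ be the code of the empty string, and let the other registers $Z^p_{0,c}$ be zero. For $t\ge1$, each residue $c$ and each bit $\beta$, let $Z'$ be $Z^p_{t-1,c}$ with the wire $z_{t,\beta}$ replaced by a copy of the flag. Take the AND of each wire of $Z'$ with $A_t(Z',S)$, and send the result to $Z^p_{t,(2c+\beta)\bmod p}$. Each register is the wirewise OR of everything sent to it. The output is
\[
\bigwedge_p\ \bigvee_c\ \bigl(\mathrm{flag}(Z^p_{m,c})\wedge F(Z^p_{m,c})\bigr).
\]

Read strings as binary numbers. By induction and monotonicity, if $y$ is alive and has length $t$, then $Z^p_{t,\,y\bmod p}$ is wirewise at least the code of $y$, for every $p$. So if $y$ satisfies $\varphi$, the circuit accepts the union of the sets $\Gamma(y')$ over the nonempty prefixes $y'$ of $y$. This union has at most $mD$ elements.

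Now let $|S|<K/2$. Then fewer than $K$ nonempty strings are alive. The differences between distinct alive strings of equal length have fewer than $mK^2$ prime divisors in total, so one of our primes $p$ divides none of them. For this $p$, induction on $t$ shows that $Z^p_{t,c}$ is exactly the code of the alive string of length $t$ and residue $c$, or zero if there is none. Hence $S$ is accepted only if an alive string satisfies $\varphi$. In particular, the empty set is rejected.

Take the OR of this circuit with the AND of all $M\ge K/2$ inputs. Both conclusions persist. The function is now nonconstant, so the constants can be eliminated. The result is the \emph{base circuit}. It has $M$ inputs and size $N_0=m^{O(1)}$.

\emph{Composition.}
Choose a constant $k$ with $N_0\le K^{\eta k}$. Arrange copies of the base circuit in an $M$-ary tree with $k$ levels, identifying the inputs of each non-leaf copy with the outputs of its child copies. The size satisfies $m\le N\le N_0M^k\le K^{(1+4\eta)k}$.

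If $\varphi$ is satisfiable, the base circuit has a certificate with at most $mD$ inputs. Using it recursively gives a certificate with at most $\ell:=N_0(mD)^k\le K^{3\eta k}$ nodes. If $\varphi$ is unsatisfiable, a certificate that contains the output of a copy contains at least $K/2$ of that copy's inputs. So it has at least $L:=\lceil K/2\rceil^k\ge K^{(1-\eta)k}$ inputs. Thus $L/\ell\ge K^{(1-4\eta)k}$, which is at least $N^{1-\varepsilon}$ for small $\eta$.
\end{proof}

\subsection{The Dichotomy}

\begin{theorem}
\label{thm:hardness}
Let the finite set $V\subseteq\N^d$ lack least compensations, let $\varepsilon>0$, and assume $\mathsf P\ne\mathsf{NP}$.
\begin{enumerate}
\item $\EEAG(V)$ has no $n^{1/2-\varepsilon}$-approximation.
\item If $V$ has a crossing pair, then $\EEAG(V)$ has no $n^{1-\varepsilon}$-approximation. If $V$ is also binary, this holds with two available types, binary values for the initial goods, and exactly one envious pair.
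\item For some $\delta=\delta(V)>0$, the excess $Cn$ in Theorem~\ref{thm:additive} cannot be replaced by $\delta n$.
\end{enumerate}
All three statements hold even when numbers are encoded in unary.
\end{theorem}

\begin{proof}
Throughout, types outside $T$ get supply zero. For the first two parts, apply Lemma~\ref{lem:embed} to the circuit of Lemma~\ref{lem:circuits}. Give every type of $T$ the supply $s_0=\mu\ell+N|y_0|+O(\ell)$ provided by Lemma~\ref{lem:embed}(1). If $\varphi$ is satisfiable, the instance is feasible, so an $\alpha$-approximation returns an extension with at most $d\alpha s_0$ goods. If not, every envy-resolving extension supported on $T$ has at least $\mu L$ goods. Hence an approximation with
\begin{equation}
\label{eq:gap}
\alpha<\frac{\mu L}{d\,s_0}
\end{equation}
decides satisfiability.

(1) Take $\mu=N$. Then $s_0=O(N\ell)$, so the right-hand side of~\eqref{eq:gap} is $\Omega(N^{1-\varepsilon})$. Since $n=O(N^2)$, we have $n^{1/2-\varepsilon}=o(N^{1-\varepsilon})$.

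(2) Take $y_0=0$ and $\mu=1$. Then $s_0=O(\ell)$ and $n=O(N)$, so~\eqref{eq:gap} excludes factor $n^{1-2\varepsilon}$. As $\varepsilon$ is arbitrary, the first claim follows.

For binary $V$, let $T=\{r,q\}$ be the crossing pair, with witnesses $v,w,w'$. We may take $W=\{w,w'\}$, $\theta=1$, both caps zero, and single copies of $r$ and $q$ as $y_w$ and $y_{w'}$. Then $\Lambda=1$. Every $\Delta_{ij}$ is $0$ or $-1$, except for one entry equal to $1$. Give each agent $j$ one initial good, approved by those $i$ with $\Delta_{ij}\ge0$. Give $o$ a second good, approved only by the node agent of the output. This realizes $\Delta$ with binary values.

(3) For some $\beta>0$, given an integer $k$ and an $h$-vertex graph of maximum degree three, it is \textsf{NP}-hard to distinguish whether the smallest vertex cover has size at most $k$ or at least $k+\beta h$~\cite{BK99}. Take one input per vertex, one OR gate per edge, and a tree of AND gates above them. This circuit has $O(h)$ nodes and accepts exactly the vertex covers.

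Give each type of $T$ supply $C_2h$, and give $r_{w_1}$ a further $\mu k$ copies. For a suitable constant $C_2$, independent of $\mu$, Lemma~\ref{lem:embed}(1) makes the instance feasible in the first case. Choose a constant $\mu\ge2dC_2/\beta$, so that $n=O(h)$. In the second case, every envy-resolving extension supported on $T$ has at least $\mu k+2dC_2h$ goods. It therefore exceeds some supply by at least $C_2h=\Omega(n)$.
\end{proof}

\paragraph{Why two exponents appear.}
A node agent outside the certificate still receives the bundle $y_0$. With a crossing pair this bundle is empty, so the unused part of the circuit costs nothing. Otherwise it may cost order $N$ goods. We outweigh that cost by taking $N$ copies of each input watcher, which can square the number of agents.

\begin{corollary}
\label{cor:dichotomy}
Let $V\subseteq\N^d$ be finite, and assume $\mathsf P\ne\mathsf{NP}$. Then $\EEAG(V)$ has a constant-factor approximation if and only if $V$ has least compensations. Otherwise it has an $O(n)$-approximation, but no $n^{1/2-\varepsilon}$-approximation for any $\varepsilon>0$. For binary $V$, factor $d$ is achievable if the approver sets are laminar, and no factor $n^{1-\varepsilon}$ is achievable if they are not.
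\end{corollary}

\begin{proof}
The upper bounds are Theorems~\ref{thm:additive}, \ref{thm:laminar} and~\ref{thm:constant}. The lower bounds follow from Theorem~\ref{thm:hardness} and Proposition~\ref{prop:explicit}(1).
\end{proof}

\paragraph{Remark.}
The same dichotomy governs minimizing the number of added goods when each type is either unlimited or unavailable. The lower bounds carry over, because Lemma~\ref{lem:embed}(2) does not use the supplies on $T$. For the upper bounds, Theorem~\ref{thm:additive} decides feasibility and shows that the optimum has polynomial bit length. We then run an $\alpha$-approximation with common supply $0,1,2,4,\dots$ on the available types. The first success is within a factor $2d\alpha$ of the optimum.

\section{Conclusion}
\label{sec:conclusion}

For a fixed finite set of additive value vectors, least compensations determine the cost of resolving envy efficiently. When they exist, a constant multiple of the supply is enough. When they fail even once, the agents can simulate monotone circuits, and a factor polynomial in $n$ is unavoidable unless $\mathsf P=\mathsf{NP}$. For binary values the boundary is laminarity, and for two item types it is unimodularity.

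Two quantitative questions remain. For sets that lack least compensations but have no crossing pair, we locate the optimal exponent only between $1/2$ and $1$. On the tractable side we have not determined the best constants, and in particular whether factor two is optimal for the nested instances of Lin et al.

\end{document}
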